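# Sharp Limits on the Local Convergence of Successive Second-Order Cone Programming in Entry Trajectory Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Shen, and Lu compute entry trajectories from a sequence of second-order cone programs and leave the convergence of that sequence open. This paper shows that the sequence can fail to converge even when the entry problem has a unique global minimizer, the bank-angle relaxation is exact, and no path constraint is active. The examples use their three-degree-of-freedom model with a large enough terminal penalty. They exist for every vehicle with smooth positive aerodynamic coefficients, at speeds above roughly 270 m/s, for both minimum time and minimum heat load. For regular missions, in the limit of a short energy interval, the worst-case local behavior is determined exactly in terms of a load fraction $G\in[0,1)$. The worst-case error gain per solve is $8/(1-G)$. A fixed step size is always safe if and only if it is at most $2(1-G)/(9-G)$, and every larger step size produces a cycle on some mission. The best worst-case rate of line-search and acceleration schemes with bounded coefficients is also found, and it tends to one as $G\to1$. Unbounded gains also occur near level glides of up to 10,000 km over a nonrotating Earth. One added convex term restores local convergence on regular short missions.

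## I. Introduction

Convex programming is now a standard tool for aerospace trajectory design [1, 2]. Liu, Shen, and Lu [3] brought second-order cone programming (SOCP) to entry flight. They take the cosine and sine of the bank angle as controls, relax the unit circle to a disk, and linearize the remaining dynamics about the previous state profile. Their analysis concerns the exactness of the relaxation in each subproblem. In their Remark 7, convergence of the sequence of subproblems is supported by numerical experience and left as an open challenge.

Later work has mostly changed the algorithm. Line searches and trust regions were added for entry problems [4, 5], and oscillation of trust-region variants has been studied [6]. Convergence theory is available for methods with virtual controls and adaptive trust regions [7, 8], and penalized trust regions are widely used [9]. The closest analysis is the local theory of full-step sequential convex programming by Diehl and coauthors [10–12]. It expresses the contraction rate for a given finite-dimensional problem as a spectral radius, and shows that a minimizer can be unstable. Anderson acceleration of such iterations is treated in Ref. [13]. Lower bounds are also known for the related Frank–Wolfe methods [14, 15], on instances designed for that purpose.

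To our knowledge, these results do not determine which rates the entry equations can produce, or whether a choice of step sizes can give the subproblem of Ref. [3] a uniform local rate. This paper answers the first question exactly for a class of short missions, and the second in the negative. It also gives a negative answer to the convergence question of Ref. [3]. The tools are classical: Hardy's inequality [16], Krasnosel'skii's degree argument for bifurcation [17], and the Chebyshev argument for linear iterations [18]. The contribution is to identify the operator that governs the entry iteration and to realize its extreme spectra with actual missions.

## II. Problem Formulation

### A. Trajectory Dynamics and Constraints

We use the nondimensional model of Ref. [3]. The state $x=(r,\theta,\phi,\gamma,\psi)$ consists of radius, longitude, latitude, flight-path angle, and heading. The independent variable is the energy $e$, the speed is $V=\sqrt{2(1-e)}$, and the control is $u=(\cos\sigma,\sin\sigma)$, where $\sigma$ is the bank angle. The dynamics are

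$$x'=f_0(x,e)+f_\Omega(x,e)+B(x,e)u \tag{1}$$

$$f_0=\frac1D\begin{bmatrix}\sin\gamma\\ \cos\gamma\sin\psi/(r\cos\phi)\\ \cos\gamma\cos\psi/r\\ (V^2-1/r)\cos\gamma/(rV^2)\\ \cos\gamma\sin\psi\tan\phi/r\end{bmatrix},\qquad Bu=\frac{L/D}{V^2}\begin{bmatrix}0\\0\\0\\u_1\\u_2/\cos\gamma\end{bmatrix} \tag{2}$$

The lift $L$ and drag $D$ each equal the smooth density $\rho(r)>0$ times a smooth positive function of $e$. The smooth term $f_\Omega$ accounts for the Earth's rotation rate $\Omega\ge0$ and has only $\gamma$ and $\psi$ components. In level eastward flight on the equator, these are $(2\Omega V+\Omega^2r)/(V^2D)$ and $0$.

The heating, pressure, and load limits are continuous path constraints on $r$, and will hold strictly in all examples. The bank angle is unrestricted, except in Remark 3.

### B. Optimal Control Problem and Successive Solution

A *mission* consists of an interval $[e_0,e_f]$, an initial state $x_0$, and a target $x_f^*$. Problem **P0** is to minimize

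$$J=c_\theta|\theta(e_f)-\theta_f^*|+c_\phi|\phi(e_f)-\phi_f^*|+\int_{e_0}^{e_f}\Lambda\,de,\qquad \Lambda=\Gamma(r,e)+\varepsilon_\psi\psi \tag{3}$$

subject to Eq. (1), $|u|=1$, the path constraints, $x(e_0)=x_0$, and the target values of $r$, $\gamma$, and $\psi$. Here $c_\theta,c_\phi>0$, the function $\Gamma$ is smooth, and $\varepsilon_\psi$ is the small regularization weight of Ref. [3]. The *relaxation* of P0 allows $|u|\le1$.

Given a reference profile $\bar x$, Problem **P1** is the relaxation with $\Gamma$ linearized about $\bar x$, a fixed trust region around $\bar x$, and the dynamics

$$x'=f_0(\bar x)+A(\bar x)(x-\bar x)+f_\Omega(\bar x)+B(\bar x)u,\qquad A=\partial f_0/\partial x \tag{4}$$

Problem **P2** is the SOCP obtained from P1 by the trapezoidal rule on $N$ equal intervals. Its solution is interpolated linearly.

Let $T(\bar x)$ be the optimal state profile of P1, or of P2. We study

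$$x^{k+1}=T_\alpha(x^k):=(1-\alpha)x^k+\alpha T(x^k),\qquad 0<\alpha\le1 \tag{5}$$

The algorithm of Ref. [3] is the case $\alpha=1$.

### C. Short Missions

Fix $e_0$ and the base state $(r_0,0,0,0,\pi/2)$. At this state, evaluate $\beta=-\rho_r/\rho$, $d=1/D$, $\kappa=(L/D)/V^2$, and

$$b=\frac{V^2(\beta-1/r_0)}{L},\qquad g=\frac{1/r_0^2-V^2/r_0-2\Omega V-\Omega^2r_0}{L}$$

**Assumption 1.** At the base state the path constraints hold strictly, $\Gamma_r>0$, $\beta r_0^2V^2>1$, and $c_\theta\kappa(b-g)>r_0\Gamma_r$.

**Remark 1.** The speed condition gives $L(b-g)=\beta V^2-1/r_0^2+2\Omega V+\Omega^2r_0>0$, so the last condition only asks for a large enough penalty. For a scale height of 7.2 km, the speed must exceed about 270 m/s. Minimum time has $\Gamma\propto\rho^{-1}$ and minimum heat load has $\Gamma\propto\rho^{-1/2}$, so both satisfy $\Gamma_r>0$.

Let $e=e_0+ht$ with $t\in[0,1]$. Define $\xi=(y,v,z)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$ by

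$$\begin{gathered}\gamma=h\kappa v_1,\quad \psi=\frac\pi2+h\kappa v_2,\quad r=r_0+h^2\kappa d\,y_1,\quad \phi=-\frac{h^2\kappa d}{r_0}y_2\\ \theta=\int_{e_0}^e\frac{de}{r_0D(r_0,e)}+\frac{h^3\kappa^2d}{r_0}z\end{gathered} \tag{6}$$

Take $|\varepsilon_\psi|\le h^2$, remove constants from $J$, and divide it by $h^3\kappa d\,\Gamma_r$. The penalty weights on $z$ and $y_2$ become $\hat c_\theta=c_\theta\kappa/(r_0\Gamma_r)$ and $c_\phi/(hr_0\Gamma_r)$. By Taylor's theorem, the scaled dynamics and running cost extend smoothly to $h=0$, with $\varepsilon_\psi/h^2$ as a bounded parameter. With $\mathbf i=(1,0)$, their limits are

$$\dot y=v,\qquad \dot v=u-g\mathbf i,\qquad \dot z=by_1-\tfrac12|v|^2,\qquad \Lambda=y_1 \tag{7}$$

The scaling is affine in the state, so it commutes with the linearization (4).

Fix $G\ge0$, and let $p:[0,1]\to\mathbb R^2\setminus\{0\}$ solve

$$\ddot p=p/|p|-G\mathbf i \tag{8}$$

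Put $u^*=p/|p|$, and let $n$ be $u^*$ rotated by 90 deg. Let $\xi^*$ be any solution of Eq. (7) with control $u^*$. Appendix A shows that it is an extremal whose range multiplier is

$$\lambda=1/(G+b-g)\in(0,\hat c_\theta) \tag{9}$$

We call $G$ the *load fraction*, since a singular arc with the same multiplier would use the control $G\mathbf i$.

Let $\mathcal P$ be the five-dimensional space of functions $m(t)=m_0+m_1t+m_2t^2\mathbf i$, with $m_0,m_1\in\mathbb R^2$ and $m_2\in\mathbb R$. The endpoints $(\xi^*(0),\xi^*(1))$ form a *regular mission* if $n\cdot m\not\equiv0$ for every nonzero $m\in\mathcal P$. This is the condition that small bank-angle changes can adjust all five terminal states.

A statement holds *near* a regular mission if it holds for all sufficiently small $h>0$, all $|\varepsilon_\psi|\le h^2$, and all sufficiently close scaled endpoints, both for P1 and for P2 with sufficiently large $N$. It thus concerns the full dynamics (1) on an open set of missions. Scaled profiles are measured in the space $X$ of Lipschitz functions.

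## III. Convergence of the Successive Solution

Assumption 1 is in force throughout this section.

### A. Linearized Iteration

For a regular mission, define

$$S=\Big\{s\in L^2(0,1):\int_0^1s\,(n\cdot m)\,dt=0\ \text{ for all }m\in\mathcal P\Big\}$$

with inner product $\int|p|s\tilde s\,dt$. Define $E:S\to L^2((0,1),\mathbb R^2)$ by $(Es)(t)=\int_0^tsn$, and let $K=EE^*$. The operator $K$ is compact, self-adjoint, and positive semidefinite. Its nonzero eigenvalues $\nu_1\ge\nu_2\ge\cdots$ are the min–max values on $S$ of

$$\int_0^1|Es|^2dt\Big/\int_0^1|p|s^2dt \tag{10}$$

**Proposition 1.** The following hold near every regular mission.

(a) P0 and its relaxation have the same unique global minimizer. It reaches the target with a smooth bank angle and no active path constraint.

(b) For references in a neighborhood of $\xi^*$, the subproblem has a unique solution, with $|u|=1$ and an inactive trust region. There $T$ is a compact $C^1$ map with exactly one fixed point $\hat\xi$.

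(c) As $h\to0$, $N\to\infty$, and the endpoints tend to those of $\xi^*$, both $\hat\xi$ and the minimizer tend to $\xi^*$. The derivative $\partial T(\hat\xi)$ tends in norm to an operator that acts as $-K$ on the $v$ component. The nonzero eigenvalues of the limit are $-\nu_1,-\nu_2,\dots$, with multiplicity.

The thresholds and neighborhood sizes are uniform on compact families of regular solutions $p$ and initial states.

*Proof:* See Appendix A.

**Remark 2.** The fixed point need not equal the minimizer, because Eq. (4) omits the state derivatives of $f_\Omega$ and $Bu$. Part (c) is a counterpart, for this iteration, of the rate formula in Ref. [11]. Since $K$ is compact, errors of very high frequency are damped, in agreement with the suppression of jitter reported in Ref. [3].

### B. Exact Range of the Gain

For $0\le G<1$, put $M=8/(1-G)$.

**Proposition 2.** Consider all regular missions with a given load fraction $G\in[0,1)$.

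(a) Each of them satisfies $\nu_1<M$.

(b) Given $j$ and finitely many nonempty open subintervals of $(0,M)$, one of these missions has at least $j$ eigenvalues of $K$ in each subinterval.

(c) For each $\nu_*\in(0,M)$ there is a continuous path of these missions such that $\nu_*$ is not an eigenvalue at either end, and the numbers of eigenvalues above $\nu_*$ at the two ends differ by one.

*Proof:* See Appendix B.

### C. Step Size and Cycling

The central result is the following.

**Proposition 3.** Let $G\in[0,1)$ and $\alpha^*=2(1-G)/(9-G)$.

(a) If $\alpha\le\alpha^*$, then near every regular mission of load fraction $G$, iteration (5) converges linearly to $\hat\xi$ from all sufficiently close initial profiles.

(b) If $\alpha>\alpha^*$, then near some such mission, $\hat\xi$ is unstable. The initial profiles whose iterates stay in a sufficiently small closed ball around $\hat\xi$ form a nowhere dense set.

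(c) If $\alpha>\alpha^*$, then for every sufficiently small $h$, every $|\varepsilon_\psi|\le h^2$, and, for P2, every sufficiently large $N$, there is a mission on which iteration (5) has a cycle of period exactly two. Parts (a) and (b) of Proposition 1 hold for this mission.

Since $\alpha^*\le2/9$, parts (b) and (c) apply to the algorithm of Ref. [3]. Since $\alpha^*\to0$ as $G\to1$, every fixed step size fails on some mission.

*Proof:* Put $\nu_*=2/\alpha-1$, so that $\alpha>\alpha^*$ exactly when $\nu_*<M$. The limiting spectrum of $\partial T_\alpha$ consists of $1-\alpha$ and the numbers $1-\alpha(1+\nu_i)$.

(a) By Proposition 2(a), this compact set lies in $(-1,1)$. The spectral radius stays below one under small perturbations, so $T_\alpha$ is a local contraction in an equivalent norm.

(b) By Proposition 2(b), choose a mission with $\nu_1>\nu_*$. Near it, some circle of radius $\varrho>1$ misses the spectrum of $\partial T_\alpha(\hat\xi)$ and has eigenvalues outside it. Split $X=X_u\oplus X_s$ accordingly. For some $\epsilon>0$, there are norms in which the derivative stretches $X_u$ by at least $\varrho+\epsilon$ and $X_s$ by at most $\varrho-\epsilon$. Use their maximum on $X$.

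On a small closed ball, the nonlinear remainder is $\epsilon$-Lipschitz. If the difference $\Delta$ of two points in the ball satisfies $\|\Delta_u\|\ge\|\Delta_s\|$, the difference of their images therefore satisfies
$$\|\Delta_u^+\|\ge\varrho\|\Delta_u\|\ge\|\Delta_s^+\|$$
Hence each translate of $X_u$ contains at most one point whose orbit stays in the ball. The set of these points is closed and has empty interior.

(c) The profiles $\xi+\zeta$ and $\xi-\zeta$ are exchanged by $T_\alpha$ exactly when $(\xi,\zeta)$ is a fixed point of the compact map

$$\Psi(\xi,\zeta)=\left(\frac{T(\xi+\zeta)+T(\xi-\zeta)}2,\ -\frac{T(\xi+\zeta)-T(\xi-\zeta)}{2\nu_*}\right)$$

Follow the path of Proposition 2(c), with $h$ small and $N$ large uniformly along it. The fixed point $(\hat\xi,0)$ varies continuously, and the derivative there is $\operatorname{diag}(\partial T,-\partial T/\nu_*)$.

When $1$ is not an eigenvalue of the derivative, the Leray–Schauder index of a fixed point is $(-1)^j$, where $j$ counts the real eigenvalues above $1$ with algebraic multiplicity [17]. This sign is unchanged by small perturbations. By Propositions 1(c) and 2(c), the indices at the two ends of the path are opposite.

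By homotopy invariance of the degree, for each sufficiently small radius some mission on the path has a fixed point of $\Psi$ at that distance from $(\hat\xi,0)$. It has $\zeta\ne0$, because $\hat\xi$ is the only nearby fixed point of $T$. ∎

### D. Line Search and Acceleration

An *averaging scheme* starts from $\bar\xi^0=\xi^0$ and sets

$$\xi^j=T(\bar\xi^{j-1}),\qquad \bar\xi^j=\sum_{i=0}^jc_{ji}\xi^i,\qquad \sum_ic_{ji}=1,\quad |c_{ji}|\le\bar c \tag{11}$$

for some bound $\bar c\ge1$. The coefficients may be chosen in any way, even with knowledge of the solution. This covers variable damping, line searches, and Anderson acceleration with bounded coefficients.

Let $\|\cdot\|_v$ be the $L^2$ norm of the $v$ component, which measures the flight-path and heading angles. With $C_k$ the Chebyshev polynomial of degree $k$, put

$$\epsilon_k=1\big/C_k\big((5-G)/4\big) \tag{12}$$

**Proposition 4.** Fix $G\in[0,1)$, $k$, $\bar c$, and $0<\eta<\epsilon_k$.

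(a) Near some regular mission of load fraction $G$, there are initial profiles arbitrarily close to $\hat\xi$ for which every scheme (11) satisfies
$$\|\bar\xi^k-\hat\xi\|_v\ge(\epsilon_k-\eta)\|\xi^0-\hat\xi\|_v>0$$

(b) One scheme, depending only on $G$ and $k$, satisfies
$$\|\bar\xi^k-\hat\xi\|_v\le\epsilon_k\|\xi^0-\hat\xi\|_v+\eta\|\xi^0-\hat\xi\|_X$$
near every such mission, for all $\xi^0$ sufficiently close to $\hat\xi$.

*Proof:* By induction, $\bar\xi^k-\hat\xi=P(\partial T)(\xi^0-\hat\xi)+o(\|\xi^0-\hat\xi\|_X)$, uniformly over the schemes. Here $P$ is a polynomial of degree at most $k$, with $P(1)=1$ and coefficients bounded in terms of $k$ and $\bar c$. By Proposition 1(c), it suffices to estimate $P(-K)$.

(a) For $k+1$ distinct nodes in $[-M,0]$, let $l_i$ be the values at $1$ of the Lagrange basis polynomials, and let $\Sigma=\sum|l_i|$. The $l_i$ alternate in sign. If the nodes are the extreme points of $C_k(1+2\,\cdot/M)$, interpolation gives $\Sigma=C_k(1+2/M)=1/\epsilon_k$.

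By Proposition 2(b), we may instead take as nodes eigenvalues $t_i$ of $-K$, with $\Sigma$ arbitrarily close to $1/\epsilon_k$. Let $\varphi_i$ be orthonormal eigenfunctions and put $w_0=\sum|l_i|^{1/2}\varphi_i$. Then $\|w_0\|^2=\Sigma$, and

$$1=\sum l_iP(t_i)\le\Sigma^{1/2}\Big(\sum|l_i|P(t_i)^2\Big)^{1/2}=\Sigma^{1/2}\|P(-K)w_0\|$$

Thus $\|P(-K)w_0\|\ge\|w_0\|/\Sigma$. Take an initial error whose $v$ component is a small multiple of the smooth function $w_0$, or of its interpolant for P2.

(b) Use Eq. (5) with successive step sizes $1/(1-t_j)\in(0,1)$, where the $t_j$ are now the zeros of $C_k(1+2\,\cdot/M)$. Then $|P|\le\epsilon_k$ on $[-M,0]$, which contains the spectrum of $-K$. ∎

For fixed $k$, $\epsilon_k\to1$ as $G\to1$. No fixed number of solves can therefore guarantee even a 1% error reduction over all these missions.

### E. A Modified Subproblem

These lower bounds can be avoided by changing the subproblem. Add to its cost the term

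$$\frac{c_p}2\int_{e_0}^{e_f}\frac{(\gamma-\bar\gamma)^2+(\psi-\bar\psi)^2}{\bar r\,D(\bar r,e)}\,de \tag{13}$$

This is a penalized trust region in the spirit of Ref. [9], applied to two states only. P2 remains an SOCP that is independent of the previous control.

**Proposition 5.** If $c_p\ge c_\theta/2$, then near every regular mission the modified iteration with $\alpha=1$ converges linearly to $\hat\xi$ from all sufficiently close initial profiles.

*Proof:* Put $\omega=c_p\hat c_\theta/(c_\theta\lambda)$. By Eq. (9), $\omega>1/2$. Appendix A shows that the fixed point is unchanged and that the nonzero limiting eigenvalues are among the numbers $(\omega-1)\nu_i/(1+\omega\nu_i)$. These tend to zero and have modulus below one, since $|\omega-1|<\omega$. ∎

## IV. Long Missions

The instability also occurs over long ranges.

**Assumption 2.** The Earth does not rotate, $\Gamma=1/(DV)$, and $\beta r_0>2$. On $[e_0,e_*]$, the angle-of-attack schedule sustains level flight at zero bank, that is, $L(r_0,e)=1/r_0^2-V^2/r_0$. The path constraints hold strictly along this flight, and

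$$\Theta:=\int_{e_0}^{e_*}\frac{de}{r_0D(r_0,e)}\le\frac\pi2,\qquad c_\theta\ge\frac{2r_0}{V(e_*)}$$

This is a minimum-time problem with a ground range of up to about 10,000 km.

**Proposition 6.** Under Assumption 2, let $j$ and $\bar\nu>0$ be given. For every $e_f<e_*$ sufficiently close to $e_*$, there is a nonempty open set of endpoints with the following properties, for small enough $|\varepsilon_\psi|$ and, for P2, large enough $N$.

(a) The relaxation of P0 has a strict local minimizer, in the $L^1$ norm of the control, that reaches the target with $|u|=1$.

(b) The map $T$ has a fixed point at which $\partial T$ has at least $j$ eigenvalues with real part below $-\bar\nu$.

The two trajectories can be made arbitrarily close to each other.

*Proof:* See Appendix C.

With $\bar\nu=2/\alpha$, the argument of Proposition 3(b) shows that this fixed point is unstable for any prescribed step size $\alpha$.

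## V. Numerical Values

Table 1 evaluates the formulas of Sec. III. The entries are limiting worst-case values, and no simulation is involved.

**Table 1. Sharp constants for regular short missions**

| $G$ | Gain $M$ | Largest safe step $\alpha^*$ | Best rate $\lim\epsilon_k^{1/k}$ | Least $k$ with $\epsilon_k\le10^{-3}$ |
|---|---|---|---|---|
| 0 | 8 | 2/9 | 1/2 | 11 |
| 2/3 | 24 | 2/25 | 2/3 | 19 |
| 9/10 | 80 | 2/81 | 4/5 | 35 |

## VI. Conclusions

Exactness of the bank-angle relaxation, even for the nonlinear problem, does not make successive SOCP converge. On regular short missions with load fraction in $[0,1)$, the worst-case gain, the largest safe step size, and the best averaged rate have closed forms. None is uniform in the load fraction. One explicit convex term restores local convergence on these missions.

The analysis is local, and the required shortness depends on the mission. The worst-case examples have nearly constant bank angle, and neither the size of the open sets nor the amplitude of the cycles is estimated. No claim is made about the particular initial guess and test cases of Ref. [3], or about methods that shrink the trust region until it is active.

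## Appendix A: Proof of Proposition 1

We include the term (13) with $c_p\ge0$, write its integrand as $\frac12(x-\bar x)^TW(x-\bar x)$, and define $\omega$ as in the proof of Proposition 5. The letter $\pi$ denotes the costate.

**Step 1: Sufficient conditions.** Consider Eq. (4) together with

$$\begin{gathered}\pi'=\Lambda_x(\bar x)+W(x-\bar x)-A(\bar x)^T\pi,\qquad q=B(\bar x)^T\pi,\qquad u=q/|q|\\ x(e_0)=x_0,\qquad x(e_f)=x_f^*\end{gathered} \tag{A1}$$

Suppose that a solution satisfies the path and trust-region constraints and

$$q\ne0\ \text{everywhere},\qquad|\pi_\theta(e_f)|<c_\theta,\qquad|\pi_\phi(e_f)|<c_\phi \tag{A2}$$

For any feasible pair $(x+\Delta x,\tilde u)$ of P1,
$$(\pi\cdot\Delta x)'=[\Lambda_x(\bar x)+W(x-\bar x)]\cdot\Delta x+q\cdot(\tilde u-u)$$
The penalties dominate $|\pi\cdot\Delta x|$ at $e_f$. Integration and convexity show that the cost increases by at least $\int|q|(1-u\cdot\tilde u)$. Hence $(x,u)$ is the unique solution of P1.

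For P0, let $H=\pi\cdot(f_0+f_\Omega+Bu)-\Lambda$. Suppose that $(x,u,\pi)$ satisfies Eq. (1), $\pi'=-H_x$, $u=q/|q|$ with $q=B(x)^T\pi$, both endpoint conditions, and Eq. (A2). The same integration by parts gives, for every feasible pair $(x+\Delta x,u+\Delta u)$ of the relaxation,

$$\Delta J\ge\int\Big\{-|q|\,u\cdot\Delta u-\mathcal R-\pi\cdot[B(x+\Delta x)-B(x)]\Delta u\Big\} \tag{A3}$$

where $\mathcal R=H(x+\Delta x,u)-H(x,u)-H_x(x,u)\Delta x$. Put $I=-\int u\cdot\Delta u$. Since $|u+\Delta u|\le1=|u|$, we have $\|\Delta u\|_2^2\le2I$. All these statements carry over to the scaled variables.

**Step 2: Linearization at $h=0$.** Here the range equation of P1 is $\dot z=by_1-\bar v\cdot v+\frac12|\bar v|^2$, and

$$\dot\pi_z=0,\qquad\dot\pi_y=(1-b\pi_z)\mathbf i,\qquad\dot\pi_v=-\pi_y+\pi_z\bar v+\omega\lambda(v-\bar v)$$

By Eqs. (8) and (9), a solution is $\xi=\bar\xi=\xi^*$, $\pi_z=\lambda$, $\pi_v=\lambda p$, and $\pi_y=\lambda(v^*-\dot p)$.

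Linearize about it with $\delta\xi(0)=0$. Write $w=\delta v$, $\bar w=\delta\bar v$, and $\delta u=sn$. The costate equations give

$$\frac{\delta\pi_v-p\,\delta\pi_z}{\lambda}=m+\int_0^t[\omega w+(1-\omega)\bar w],\qquad \ddot m=\frac{\delta\pi_z}{\lambda^2}\mathbf i$$

and $\delta\pi(0)\mapsto m$ is a linear bijection onto $\mathcal P$. Since $n\cdot p=0$,

$$|p|s=n\cdot\Big(m+\int_0^t[\omega w+(1-\omega)\bar w]\Big) \tag{A4}$$

The terminal variations are $w(1)=\int sn$, $\delta y(1)=\int(1-t)sn$, and $\delta z(1)=\int(b\,\delta y_1-v^*\cdot w)$. When the first two vanish, integration by parts gives $\int\dot p\cdot w=0$ and $\int(v^*-\dot p)\cdot w=-(G-g)\int\delta y_1$. Consequently

$$\lambda\,\delta z(1)=\int\delta y_1=\tfrac12\int(1-t)^2sn_1$$

Thus $\delta\xi(1)=0$ exactly when $s\in S$. Testing Eq. (A4) with $\tilde s\in S$ yields

$$\int|p|s\tilde s=-\int E\tilde s\cdot[\omega w+(1-\omega)\bar w] \tag{A5}$$

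Suppose that $\bar w=0$ and $\delta\xi(1)=0$. The choice $\tilde s=s$ forces $s=0$, and Eq. (A4) with regularity then forces $m=0$. The shooting map $\pi(0)\mapsto\xi(1)$ therefore has an invertible Jacobian. The same argument with $\bar w=w$ proves this for the extremal equations of P0 at $h=0$.

For general $\bar w$, Eq. (A5) gives

$$w=(\omega-1)(\mathrm{Id}+\omega K)^{-1}K\bar w \tag{A6}$$

The variation $\delta\xi$ depends on $\delta\bar\xi$ only through $\bar w$. The full derivative therefore has the same nonzero eigenvalues, with algebraic multiplicity, as the operator in Eq. (A6). For $\omega=0$ this operator is $-K$.

**Step 3: Small $h$.** By the implicit function theorem, Eq. (A1) is solvable for small $h$, nearby endpoints, and references uniformly close to $\xi^*$. Equation (9) and the unbounded scaled weight on $y_2$ give Eq. (A2). The path and trust-region constraints are inactive by Eq. (6). By Step 1, the solution is $T(\bar\xi)$.

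This map is smooth from a neighborhood in $C^0$ into $X$, and so is compact on $X$. It converges in $C^1$ to the map at $h=0$. The operator (A6) does not have the eigenvalue $1$, so there is a unique fixed point in a ball of fixed radius. It is independent of $c_p$, because $W$ drops out of Eq. (A1) at a fixed point.

The implicit function theorem also gives an extremal of P0 near $\xi^*$ that satisfies Eq. (A2). For small $h$, all scaled trajectories with $|u|\le1$ stay in a fixed bounded set, and Gronwall's inequality gives $\|\Delta\xi\|_\infty\le C\sqrt I$. On this set,
$$\mathcal R=-\tfrac12\pi_z|\Delta v|^2+O(h)|\Delta\xi|^2,\qquad\pi_z>0$$
and the scaled control matrix has Lipschitz constant $O(h)$. Equation (A3) gives $\Delta J\ge(\min|q|-Ch)I$. This proves (a).

**Step 4: Discretization.** For P2, introduce multipliers $\pi_{i-1/2}$ for $1\le i\le N$. Put $\pi_i=(\pi_{i-1/2}+\pi_{i+1/2})/2$ at interior nodes, $\pi_0=\pi_{1/2}$, and $\pi_N=\pi_{N-1/2}$. Let $F_i$ be the right-hand side of the scaled costate equation at node $i$. Impose

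$$\pi_{i+1/2}-\pi_{i-1/2}=F_i/N\quad(0<i<N),\qquad u_i=q_i/|q_i|\quad(0\le i\le N)$$

Summation by parts reproduces the argument of Step 1 for the subproblem, with terminal multiplier $\pi_{N-1/2}+F_N/(2N)$. Replacing the integral in Eq. (6) by its trapezoidal sum shifts the scaled longitude by only $O(N^{-2})$, uniformly in $h$.

Together with the trapezoidal state equation, this is a one-step scheme. Its local error is $O(N^{-2})$ for references in a small ball of $X$ around $\xi^*$. Its derivatives with respect to $\pi_{1/2}$ and $\bar\xi$ satisfy the same scheme for the variational equations, whose coefficients and forcing are Lipschitz. By the discrete Gronwall inequality, the nodal values and difference quotients of the solution and of these derivatives converge uniformly at rate $O(1/N)$.

The shooting maps thus converge in $C^1$. Since the limiting Jacobian is invertible, the solution maps into $X$ also converge in $C^1$. This proves (b) and (c) for P2. Every estimate above is locally uniform in $p$ and the initial state, which gives the last assertion. ∎

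## Appendix B: Proof of Proposition 2

**Part (a).** Equation (8) gives

$$\frac{d^2|p|}{dt^2}=u^*\cdot\ddot p+\frac{(n\cdot\dot p)^2}{|p|}\ge1-G$$

If $t_*$ minimizes $|p|$ on $[0,1]$, it follows that $|p|>\frac12(1-G)(t-t_*)^2$. For nonzero $s\in S$, the function $w=Es$ vanishes at both ends. Hardy's argument [16] gives

$$\|w\|_2^2=-2\int(t-t_*)\,w\cdot\dot w\le2\|w\|_2\,\|(t-t_*)s\|_2$$

Hence $\|w\|_2^2\le4\int(t-t_*)^2s^2<M\int|p|s^2$. The maximum of the quotient (10) is attained, so $\nu_1<M$.

**Part (b).** Equation (8), regularity, and the quotient (10) are unchanged by the substitution $\tau=1+(R-1)t$, provided $p$ is multiplied by $(R-1)^2$. We may therefore work on $[1,R]$.

Let $a\le-1$ be the negative root of $a(a-1)=2/(1-G)$. Solve Eq. (8) with initial value $\frac{1-G}2(1,\mu)$ and initial derivative $\frac{1-G}2(2,\mu a)$ at $\tau=1$. As $\mu\to0$,

$$p=\tfrac{1-G}2(\tau^2,\mu\tau^a)+O(\mu^2),\qquad n=(-\mu\tau^{a-2},1)+O(\mu^2)$$

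The space $n\cdot\mathcal P$ is spanned by $n_2$, $\tau n_2$, and $-\tau^in_1/\mu$ for $i=0,1,2$. These converge to the basis of

$$\mathcal F=\operatorname{span}\{1,\tau,\tau^{a-2},\tau^{a-1},\tau^a\}$$

The five exponents are distinct, so small $\mu\ne0$ gives a regular mission, say with $\xi^*(0)=0$. The weight $|p|$, the vector $n$, and this basis are continuous in $(\mu,R)$, including at $\mu=0$. So are the eigenvalues.

At $\mu=0$, the eigenvalues $\nu_j(R)$ are the min–max values of

$$\frac M4\cdot\frac{\int_1^Rw^2d\tau}{\int_1^R\tau^2s^2d\tau},\qquad w=\int_1^\tau s,\qquad s\perp\mathcal F \tag{B1}$$

Under the single constraint $s\perp1$, this is a Dirichlet problem with eigenfunctions $w=\tau^{-1/2}\sin(j\pi\ln\tau/\ln R)$. Adding the other four constraints gives, by the min–max principle,

$$\frac M{1+4\pi^2(j+4)^2/\ln^2R}\le\nu_j(R)\le\frac M{1+4\pi^2j^2/\ln^2R} \tag{B2}$$

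The number of eigenvalues in any open subinterval of $(0,M)$ therefore tends to infinity with $R$. Choose $R$ large and then $\mu$ small.

**Part (c).** We first show that $\nu_*$ is not a multiple eigenvalue of (B1) when $R$ is large. An eigenfunction satisfies $(4\nu_*/M)\tau^2s+\int_1^\tau w\in\mathcal F$. Hence

$$\frac{4\nu_*}M\frac{d^2(\tau^2s)}{d\tau^2}+s\in\operatorname{span}\{\tau^{a-2},\tau^{a-3},\tau^{a-4}\}$$

The operator on the left multiplies $\tau^c$ by $(4\nu_*/M)(c+3/2)^2+1-\nu_*/M$, which is positive for real $c$. With $\chi=\frac12\sqrt{M/\nu_*-1}$, it follows that

$$s=c_+\tau^{-3/2+\mathrm i\chi}+c_-\tau^{-3/2-\mathrm i\chi}+\sum_{l=2}^4c_l\tau^{a-l}$$

If the eigenvalue were multiple, some nonzero complex eigenfunction would have $c_-=0$. Orthogonality to $\tau^a,\tau^{a-1},\tau^{a-2}$ is a linear system for $c_2,c_3,c_4$. Its matrix is the Gram matrix of the $\tau^{a-l}$ with weight $\tau^2$, which is positive definite and increases with $R$. Its right-hand side is $O(|c_+|)$ uniformly in $R$, since $a\le-1$. For $R\ge2$ we obtain $|c_l|\le C|c_+|$, and so $c_+\ne0$.

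In the remaining condition $\int\tau s\,d\tau=0$, the term with $c_+$ has modulus at least $|c_+|(\sqrt R-1)/|\frac12+\mathrm i\chi|$. The other terms are $O(|c_+|)$. This is a contradiction for all $R$ beyond some $R_0$.

Choose $j$ with $\nu_j(R_0)<\nu_*$. By Eq. (B2) and continuity, $(\nu_j+\nu_{j+1})/2=\nu_*$ at some $R_1>R_0$. Since $\nu_*$ is not multiple, $\nu_j(R_1)>\nu_*>\nu_{j+1}(R_1)$. In the same way, $\nu_{j+1}(R_2)>\nu_*>\nu_{j+2}(R_2)$ for some $R_2>R_0$. Let $R$ run from $R_1$ to $R_2$ with one sufficiently small $\mu\ne0$. ∎

**Remark 3.** When $G=0$, the solution $p$ in part (b) may be rotated by any angle $\sigma_0\in(0,\pi)$. The limiting space $\mathcal F$ becomes $\operatorname{span}\{1,\tau,\tau^2,\tau^{-3},\tau^{-2}\}$, and Eq. (B2) still holds. The bank angle then stays close to $\sigma_0$. Gains arbitrarily close to 8 therefore also occur under the limits of 15 and 165 deg used in Ref. [3].

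## Appendix C: Proof of Proposition 6

**Step 1: Scaling.** Use the independent variable $t=\int_{e_0}^e de/(r_0D(r_0,e))$, with final value $t_f<\Theta$. In this appendix $y$ and $v$ are scalars, and

$$r=r_0(1+\mu^2z_1),\quad\gamma=\mu^2z_2,\quad\theta=t+\mu^2z_3,\quad\phi=-\mu y,\quad\psi=\tfrac\pi2+\mu v$$

Remove constants from the cost, divide it by $\mu^2$, and take $|\varepsilon_\psi|\le\mu^2$. Put

$$\hat\beta=\beta r_0,\qquad\hat\kappa=1/(r_0V^2)-1>0,\qquad\varpi=(\hat\beta-2)\hat\kappa-1$$

Let $P$ and $\lambda$ denote the costates of $z_2$ and $z_3$. Where $P>0$, the control law in Eq. (A1) makes $u_2/\mu$ and $(1-u_1)/\mu^2$ smooth in $\mu$, with limits $\varsigma=\pi_v/P$ and $\varsigma^2/2$.

Both boundary-value problems of Appendix A thus extend smoothly to $\mu=0$. There $\lambda$ is constant and

$$\begin{gathered}\dot z_1=z_2,\qquad\dot z_2=-\varpi z_1-\tfrac12\hat\kappa\varsigma^2,\qquad\dot z_3=(\hat\beta-1)z_1+\tfrac12(y^2-v^2)\\ \dot y=v,\qquad\dot v=-y+\hat\kappa\varsigma,\qquad\dot\pi_y=\pi_v-\lambda\bar y,\qquad\dot\pi_v=-\pi_y+\lambda\bar v\\ \ddot P+\varpi P=f:=\lambda(\hat\beta-1)-\hat\beta r_0/V\end{gathered} \tag{C1}$$

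For P1, the term $y^2-v^2$ is linearized about the reference. For P0, the bars are dropped.

**Step 2: An extremal.** Choose $\lambda$ so that $f(\Theta)=0$. Then $0<\lambda<2r_0/V(e_*)\le c_\theta$. Set $P(\Theta)=\dot P(\Theta)=0$. Since $\dot f<0$, we have $P\sim c(\Theta-t)^3$ with $c>0$.

The function $\mathcal E=\frac12\dot P^2+\frac12\varpi P^2-fP$ has derivative $\frac12\dot\varpi P^2-\dot fP$, which is positive wherever $P>0$. A last zero $t_1<\Theta$ of $P$ would give $0\le\mathcal E(t_1)<\mathcal E(\Theta)=0$. Hence $P>0$ on $[0,\Theta)$.

With the bars dropped, the lateral costate equations reduce to $\ddot\pi_v=(\lambda\hat\kappa/P-1)\pi_v$ and $\pi_y=\lambda v-\dot\pi_v$. The coefficient $\lambda\hat\kappa/P-1$ is positive near $\Theta$. Prescribing $\pi_v=1$ and $\dot\pi_v=0$ at a point there gives a solution with $\pi_v\ge1$ near $\Theta$. Integrate the states from zero, and take their values at $t_f$ as the scaled target.

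Let $\mathcal Q$ be the three-dimensional space of functions $Q$ for which $V(\ddot Q+\varpi Q)$ is constant. We claim that $\varsigma Q=c_1\cos t+c_2\sin t$ on $[0,\Theta)$ forces $Q=0$ and $c_1=c_2=0$. A nonzero $Q\in\mathcal Q$ vanishes at $\Theta$ to order at most two. The relation would give $\pi_v=(c_1\cos t+c_2\sin t)P/Q\to0$, a contradiction. By finite dimensionality, the claim also holds on $[0,t_f]$ for $t_f$ close to $\Theta$.

**Step 3: Linearization.** Put $s=\delta\varsigma$, $\ell=\delta\lambda/\lambda$, $Q=\delta P-\ell P$, and $(\eta_y,\eta_v)=\delta(\pi_y,\pi_v)-\ell(\pi_y,\pi_v)$. Then $\ddot Q+\varpi Q=\ell\hat\beta r_0/V$, and

$$Ps=\eta_v-\varsigma Q,\qquad\dot\eta_y=\eta_v-\lambda\,\delta\bar y,\qquad\dot\eta_v=-\eta_y+\lambda\,\delta\bar v \tag{C2}$$

The variation $Y=\delta y$ solves $\ddot Y+Y=\hat\kappa s$, and $\delta\ddot z_1+\varpi\,\delta z_1=-\hat\kappa\varsigma s$. The terminal variations of $y,v,z_1,z_2$ thus vanish exactly when $\hat\kappa s$ is orthogonal to $\cos t$, to $\sin t$, and to $\varsigma Z$ for all solutions of $\ddot Z+\varpi Z=0$.

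In that case, for every smooth $Z$,
$$\int\hat\kappa\varsigma sZ=-\int(\ddot Z+\varpi Z)\,\delta z_1$$
Integrating the derivative of $\pi_yY+\pi_v\dot Y$ gives $\lambda\int(yY-v\dot Y)=\int\hat\kappa\varsigma sP=-\int f\,\delta z_1$. Therefore $\lambda\,\delta z_3(t_f)=\hat\beta r_0\int\delta z_1/V$. All five terminal variations vanish exactly when $s$ belongs to

$$\tilde S=\{s:\hat\kappa s\perp\cos t,\ \sin t,\ \varsigma\mathcal Q\}$$

Testing Eq. (C2) with $\tilde s\in\tilde S$, whose response is $\tilde Y$, gives

$$\int\hat\kappa Ps\tilde s=-\lambda\int\big(\delta\bar v\,\dot{\tilde Y}-\delta\bar y\,\tilde Y\big) \tag{C3}$$

Since $t_f<\pi/2$, Wirtinger's inequality gives $\int(\dot Y^2-Y^2)\ge0$ whenever $Y(0)=0$. For a kernel element of either shooting Jacobian, Eq. (C3) with $\tilde s=s$ forces $s=0$. Equation (C2) and the claim in Step 2 then force $\delta\pi=0$. Both Jacobians are invertible.

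By Eq. (C3), the nonzero eigenvalues of $\partial T$ at $\mu=0$ are the negatives of the min–max values on $\tilde S$ of

$$\lambda\int(\dot Y^2-Y^2)\Big/\int\hat\kappa Ps^2 \tag{C4}$$

Let $\epsilon=\Theta-t_f$. Take $Y(t)=Y_0((\Theta-t)/\epsilon)$, with $Y_0$ in a fixed $(j+3)$-dimensional subspace of $C_c^\infty(1,2)$. For normalized $Y_0$, the numerator of (C4) is at least $c/\epsilon$. The denominator is bounded, because $P=O(\epsilon^3)$ and $s=O(\epsilon^{-2})$ on a support of length at most $\epsilon$. The three constraints from $\varsigma\mathcal Q$ leave dimension at least $j$. For small $\epsilon$, at least $j$ eigenvalues thus lie below $-\bar\nu$.

Fix such a $t_f$. As in Appendix A, the implicit function theorem gives an extremal of P0 and a fixed point of $T$ for small $\mu$ and nearby scaled endpoints. Both tend to the extremal of Step 2. Condition (A2) holds because $\lambda<c_\theta$ and the unscaled costate $\pi_\phi$ is $O(\mu)$. The eigenvalues persist, and Step 4 of Appendix A applies in the variable $e$ for fixed $\mu$. This proves (b).

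**Step 4: Local optimality.** Apply Eq. (A3) with unscaled states and independent variable $t$, and put $\vartheta=\mu+\sqrt I$. For small $I$ we have $\|\Delta x\|_\infty=O(\sqrt I)$. Since $u=\mathbf i+O(\mu)$, we also have $\|\Delta u_1\|_1=O(\vartheta\sqrt I)$.

The equations for $r,\theta,\gamma$ are even in $(\phi,\psi-\pi/2)$. By Gronwall's inequality, these three components of $\Delta x$ are $O(\vartheta\sqrt I)$. It follows that

$$\mathcal R=\tfrac\lambda2(\Delta\phi^2-\Delta\psi^2)+O(\vartheta I),\qquad\Delta\dot\phi=-\Delta\psi+O(\vartheta\sqrt I)$$

Wirtinger's inequality gives $-\int\mathcal R\ge-C\vartheta I$. The last term of Eq. (A3) contributes $O(\mu I)$, since $\pi_\psi=O(\mu)$. Hence $\Delta J\ge(\min|q|-C\vartheta)I$, where $\min|q|$ stays bounded away from zero as $\mu\to0$. Since $I\le\|\Delta u\|_1$, part (a) follows. ∎
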